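# From Leakage Bounds to Exact Errors: Reconstruction from DP-SGD on Wide Networks Is a Denoising Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a training record does DP-SGD give away when the model is an ordinary neural network? Existing guarantees bound the reconstruction error from below, often far below what attacks achieve. We determine the error itself. The result covers Poisson-subsampled DP-SGD on any model whose clipped gradients have a dot-product Gram kernel, such as a wide two-layer ReLU network with clipping active, and every distribution of unit-norm records. As the accounted leakage grows, the best attack recovers a record $x$ with squared error $\arg\min_D\{R_x(D)+U(D)\}$. The function $U$ is computed before training from the schedule and the kernel. The function $R_x$ depends only on how well $x$ can be recovered from additive Gaussian noise. The expected minimum is the mutual information released. The approximation is uniform over sources, dimensions and schedules with a fixed noise floor. It implies that no such network outperforms Gaussian denoising at equal information, that a ReLU network can expose far more than a linear model, and that subsampling at fixed leakage can either help or harm.

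## 1 Introduction

DP-SGD (Abadi et al., 2016) is often run at privacy budgets too large to exclude membership inference, in the hope that records still cannot be reconstructed. Bourne and Allison (2026) support this hope with a rate–distortion bound that sees training through one number, the accounted leakage $\gamma$. Their attack on DP-SGD performs worse than a codebook with the same leakage. They cannot separate the contributions of the accountant, the attack and the mechanism to this gap, and they leave model-specific guarantees to future work. We address the underlying question: *for a given network, schedule and source, what error does the best attack achieve?*

The answer has a mechanism side and a source side. On the mechanism side, the usual accountant must be evaluated at every sensitivity between zero and one. On the source side, all that matters is the error of Gaussian denoising as a function of the noise level, which is the loss that diffusion models are trained to minimise. A one-dimensional minimisation combines the two.

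**The contributions are as follows.**

**An exact formula for every source.** Theorem 3.5 gives the leakage and the optimal error in the large-leakage limit. It assumes no density, independence or concentration property of the source.

**Per-record guarantees.** The error bound holds with high probability at a level that depends on the record, so it separates exposed subpopulations from safe ones.

**A sharper accountant at finite leakage.** One direction of the formula has a non-asymptotic version, which any trained denoiser can instantiate (Proposition 4.2).

**An explanation of the gap.** Section 6 shows that the gap to the codebook is real for these networks, and computes how architecture and subsampling change it.

## 2 Related Work

**Reconstruction bounds.** Balle et al. (2022) and Hayes et al. (2023) bound the success probability of an informed adversary. Guo et al. (2022) bound the error of unbiased attacks by Fisher information. Bourne and Allison (2026) bound the expected error of all attacks. Cairney-Leeming et al. (2026) match an entropy bound with an attack on output-perturbed linear regression, which locates a transition at budgets of the order of the dimension. None of these determines the optimal error for a given nonlinear model and a general source.

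**Replica-symmetric formulas.** With full batches and an exact kernel, our observation model is a mixture of spiked tensor models. For product priors, formulas of our type are known (Lesieur et al., 2017; Lelarge and Miolane, 2019), as are analogues with non-Gaussian outputs (Barbier et al., 2019). Extensions to dependent priors use a generative structure or concentration hypotheses (Aubin et al., 2019; Reeves, 2020; Chen et al., 2022). The new features here are the absence of any hypothesis on the source, the record-by-record minimisation, and adaptive gradients with hidden participation.

**Methodological antecedents.** We use the interpolation bound of Krzakala et al. (2016), the adaptive paths of Barbier and Macris (2019), and the Hamilton–Jacobi viewpoint of Mourrat (2021). Shrinking a posterior covariance with a Gaussian side channel is standard (El Alaoui and Montanari, 2022). Our proof interpolates each realisation of the log-likelihood instead of its mean, so concentration over the source is not needed. The link between denoising and information is due to Guo et al. (2005) and Verdú (2010); Kong et al. (2023) apply it to diffusion models.

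## 3 Method

We first describe the adversary and the class of models. We then state the formula and extend it to representations. Information is measured in nats.

### 3.1 Setting and threat model

The target $X$ has an arbitrary law $P$ on the unit sphere of $\mathbb R^d$. It may be a normalised image or the normalised output of a frozen encoder. Its label, if any, is known.

**Threat model.** We use the adversary from the attack experiments of Bourne and Allison. It knows $P$, the algorithm and the parameter trajectory. It also knows a variable $S$, independent of $X$, consisting of the initialisation, the other records and the steps at which those records were sampled. Subtracting their gradients and dividing by the clipping norm leaves

$$Y_t=B_t\,g_t(X)+\sigma_tZ_t,\qquad B_t\sim\mathrm{Bernoulli}(q_t),\quad Z_t\sim\mathcal N(0,I),\quad t=1,\dots,T.$$

The pairs $(B_t,Z_t)$ are fresh and hidden. The view after $t$ steps is $\mathcal F_t=\sigma(S,Y_1,\dots,Y_t)$. The clipped-gradient map $g_t$ takes values in the unit ball and is determined by $\mathcal F_{t-1}$. An attack is a possibly randomised function of $\mathcal F_T$. Our lower bounds on error also cover adversaries who know less.

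Define

$$K_t(a)=D_{\rm KL}\big((1-q_t)\mathcal N(0,\sigma_t^2)+q_t\mathcal N(\sqrt a,\sigma_t^2)\,\big\|\,\mathcal N(0,\sigma_t^2)\big),\qquad \kappa_t=K_t(1),\qquad\gamma=\sum_t\kappa_t .$$

Thus $\gamma$ is the leakage charged by the accountant of Bourne and Allison.

**Assumption 3.1 (Noise floor).** $\sigma_t\ge\sigma_0>0$ for every $t$.

**Assumption 3.2 (Dot-product kernel).** There is a function $\xi(r)=\sum_{k\ge0}a_kr^k$, with $a_k\ge0$, $a_1>0$ and $\xi(1)=1$, such that the errors

$$\zeta_t=\sup_{x,x'\in\operatorname{supp}P}\big|\langle g_t(x),g_t(x')\rangle-\xi(\langle x,x'\rangle)\big|$$

satisfy $\sum_t\kappa_t\,\mathbb E\zeta_t\le\zeta\gamma$ for a number $\zeta\ge0$.

The gradients may change adaptively; only their inner products are constrained. The linear model attacked by Bourne and Allison has $\xi(r)=r$. Other kernels arise as neural tangent kernels (Jacot et al., 2018). Throughout, $C$ and $c$ are positive constants depending only on $\xi$ and $\sigma_0$.

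**Proposition 3.3 (Wide ReLU networks).** Let $f(x)=m^{-1/2}\sum_{j\le m}s_j\max(\langle w_j,x\rangle,0)$, with fixed signs $s_j$ and standard Gaussian initial weights. Train the $w_j$ by DP-SGD on the loss $-yf(x)$, $y=\pm1$, with clipping norm $1/2$ and learning rates $\eta_t$. Then Assumption 3.2 holds with

$$\xi(r)=r\Big(1-\frac{\arccos r}{\pi}\Big),\qquad \zeta\le C\Big((b^2/m)^{1/3}+\sqrt{d/m}\Big),\qquad b=\sum_t\eta_t/q_t .$$

*Proof sketch.* The injected noise keeps the weights isotropic, and the gradients change few activation patterns. See Appendix D. ∎

### 3.2 From denoising to reconstruction

Let $G_\lambda=\lambda X+W_\lambda$, where $W$ is an independent Brownian motion. Observing $G_\lambda$ amounts to seeing $X$ in Gaussian noise of variance $1/\lambda$ per coordinate.

**Definition 3.4 (Source and mechanism curves).** For $D\in[0,1]$, set

$$e_x(\lambda)=\mathbb E\big[\|x-\mathbb E[X\mid G_\lambda]\|^2\,\big|\,X=x\big],\qquad i_x(\lambda)=\frac12\int_0^\lambda e_x(s)\,ds,$$

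$$R_x(D)=\sup_{\lambda\ge0}\Big\{i_x(\lambda)-\frac{\lambda D}2\Big\},\qquad U(D)=\sum_tu_t(D),\qquad u_t(D)=K_t(1)-K_t\big(\xi(1-D)\big).$$

Write $J_x=R_x+U$. Let $D^-_\beta(x)$ and $D^+_\beta(x)$ be the smallest and largest $D$ with $J_x(D)\le\min J_x+\beta\gamma$.

**Theorem 3.5 (Exact leakage and reconstruction error).** Fix $\xi$, $\sigma_0$ and $\beta\in(0,1/2)$. There are $\gamma_0<\infty$ and $\zeta_0>0$, depending on nothing else, such that the following hold under Assumptions 3.1–3.2 whenever $\gamma\ge\gamma_0$ and $\zeta\le\zeta_0$.

1. $\big|I(X;\mathcal F_T)-\mathbb E\min_DJ_X(D)\big|\le\beta\gamma$.
2. Every attack $\hat x$ satisfies $\|X-\hat x\|^2\ge D^-_\beta(X)-\beta$ with probability at least $1-\beta$.
3. Some attack satisfies $\|X-\hat x\|^2\le D^+_\beta(X)+\beta$ with probability at least $1-\beta$.

*Proof sketch.* Give the adversary $G_\lambda$ as well. For most $\lambda$ the posterior covariance is small in every direction. If the posterior variance is $D$, one more training step then reveals about $u_t(D)$ nats, while one more unit of $\lambda$ reveals $D/2$. We exchange training steps for Gaussian observations along a path. A fixed exchange rate gives one inequality, and a rate adapted to $D$ gives the other. The slope in $\lambda$ identifies the error. The full proof is in Appendix A. ∎

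To interpret the minimiser, put $\hat\imath_x(\lambda)=\min_D\{R_x(D)+\lambda D/2\}$, and write $\hat e_x(\lambda)$ for a minimiser. Then $\hat\imath_x$ is a concave majorant of $i_x$, close to it by Lemma 5.1, and $\hat e_x$ is the corresponding regularised denoising error. Since $U$ is concave (Lemma 4.1), every positive minimiser of $J_x$ solves

$$D=\hat e_x(\lambda),\qquad\lambda=2U'(D).$$

The adversary therefore does as well as a denoiser at an effective noise level.

**Remark 3.6 (Near-ties are rare).** Place checkpoints about $\sqrt\beta\,\gamma$ apart in leakage. Between consecutive checkpoints, $U$ gains a function of slope at least $c\sqrt\beta\,\gamma$, by Lemma 4.1(a). Adding the two near-optimality inequalities shows that $D^+_\beta$ at the later checkpoint is at most $D^-_\beta$ at the earlier one plus $C\sqrt\beta$. The widths $D_\beta^+-D_\beta^-$ therefore sum to $O(1)$, and average $O(\sqrt\beta)$. Parts 2 and 3 thus match at most training lengths.

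### 3.3 Representations and auxiliary information

Because the theorem is uniform over sources, it applies to conditional sources. Let $A$ be generated from $X$ using randomness independent of training. Let $J_{X|A}$ be the objective built from $P(\cdot\mid A)$.

**Corollary 3.7 (Leakage about a feature).** As $\gamma\to\infty$ and $\zeta\to0$, uniformly in $P$ and $A$,

$$I(A;\mathcal F_T)=\mathbb E\min J_X-\mathbb E\min J_{X|A}+o(\gamma).$$

*Proof.* We have $I(A;\mathcal F_T)=I(X;\mathcal F_T)-I(X;\mathcal F_T\mid A)$. Given $A$, Assumption 3.2 holds with $\sqrt\zeta$, except with probability $\sqrt\zeta$. Apply part 1 conditionally. On the exceptional event both of its terms lie in $[0,\gamma+1]$, by the accountant and Lemma 5.1(b). ∎

If $A$ is a dithered representation, this quantity can replace the full charge $\gamma$ in the bound of Bourne and Allison. If $A$ is auxiliary knowledge, parts 2 and 3 apply conditionally in the same way.

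## 4 The kernel-aware accountant

The mechanism enters through the following description of one step. We drop the index $t$.

**Lemma 4.1 (One step).** Let $g,g'$ be independent copies of a random vector in the unit ball, with mean $\bar g$. Put $v=\operatorname{Var}\langle g,g'\rangle$. Let $\nu$ be the law of $Bg+\sigma Z$, and let $\ell$ be its density with respect to $\nu_0=\mathcal N(0,\sigma^2I)$.

- (a) $K$ is convex, $c\kappa\le K'\le C\kappa$ on $[0,1]$, and $q^2/(2\sigma^2)\le\kappa\le Cq^2/\sigma^2$.
- (b) $\mathbb E_\nu(\ln\ell)^2\le C\kappa$.
- (c) $0\le D_{\rm KL}(\nu\|\nu_0)-K(\|\bar g\|^2)\le C\kappa\,v^{1/4}$.

*Proof sketch.* Compare $\nu$ with the law of $B\bar g+\sigma Z$ in $L^2(\nu_0)$. See Appendix B. ∎

The usual accountant charges for the whole gradient. Part (c) refunds the cost of the component that the adversary could already predict. The refund is valid at any leakage, which gives a non-asymptotic bound.

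**Proposition 4.2 (Finite-leakage bound).** Suppose in addition that $\xi$ is convex on $[-1,1]$, as the linear, ReLU and Gaussian kernels are. For $D\in(0,1]$, put $\lambda_t=2u_t'(D)$ and $\lambda=\sum_t\lambda_t$. Then

$$I(X;\mathcal F_T)\le\mathbb E\,i_X(\lambda)+U(D)-\frac{\lambda D}2+\frac14\sum_t\lambda_t^2+C\zeta\gamma .$$

*Proof sketch.* Replace the steps, one at a time, by Gaussian observations. See Appendix B. ∎

For a constant schedule, $\sum_t\lambda_t^2=\lambda^2/T$. Moreover, $\mathbb E\,i_X(\lambda)$ is at most half the integrated error of any denoiser. A held-out denoising loss therefore gives an upper confidence bound on the leakage.

## 5 Regularity of the denoising curve

The average of $i_x$ is concave, but an individual curve need not be. The next lemma controls the failure without assumptions on $P$.

**Lemma 5.1 (Approximate concavity).** In (a) and (b), $w$ denotes a nonnegative function with $\mathbb Ew(X)\le1$.

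- (a) For each $s\ge0$ there is a $w$ such that $i_x(\lambda)\le i_x(s)+\tfrac12(\lambda-s)e_x(s)+w(x)$ for all $\lambda\ge s$.
- (b) For any points $z_1,\dots,z_M$ there is a $w$ such that $i_x(\lambda)\le\ln M+\tfrac\lambda2\min_j\|x-z_j\|^2+w(x)$ for all $\lambda$. Taking the single point $0$ gives $\mathbb ER_X(1)\le1$.
- (c) For $\Lambda\ge1$, $\ \mathbb E\sup_{\lambda\le\Lambda}\big(\hat\imath_X(\lambda)-i_X(\lambda)\big)\le C\sqrt\Lambda$.

*Proof sketch.* By Ville's inequality, no alternative model of the path $G$ ever becomes much more likely than the true one. Suitable alternatives give (a) and (b), and (a) on a grid gives (c). See Appendix C. ∎

## 6 Applications

We consider two questions. How does DP-SGD compare with a codebook? How do architecture and subsampling affect the error at fixed leakage? Proofs are in Appendix D.

**The gap to the codebook.** No model satisfying Assumption 3.2 uses its leakage better than isotropic Gaussian noise does.

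**Corollary 6.1 (Denoising barrier).** Fix $\beta\in(0,1/2)$. For $\gamma$ large and $\zeta$ small, every attack satisfies the following with probability at least $1-\beta$. For all $\lambda$ with $i_X(\lambda)\ge(1+\beta)\gamma$,

$$\|X-\hat x\|^2\ge\hat e_X(\lambda)-\beta .$$

For example, let $X=(X_1,X_2)/\sqrt2$, with independent components uniform on the spheres of $\mathbb R^d$ and $\mathbb R^{d^2}$. Let $\gamma=\alpha d$ and $d\to\infty$. A codebook spends everything on $X_1$ and attains error $\frac12+\frac12e^{-2\alpha}$. For every dot-product kernel, the error is at least $\frac12+\frac1{2(1+2\alpha)}$.

**How small the gap can be.** A model chosen without knowledge of the source can still compete with every codebook up to constants. Jalal et al. (2021) prove a result in this spirit for linear measurements.

**Corollary 6.2 (Competing with codebooks).** Fix a codebook of size $M$, and suppose $U(D_1)-U(D_0)\ge\ln M+2\beta\gamma$. For $\gamma$ large and $\zeta$ small, the attack of Theorem 3.5 has the following property with probability at least $1-2\beta$. If $X$ is within squared distance $D_0$ of the codebook, then $\|X-\hat x\|^2\le D_1+\beta$.

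Let $D_0\le1/2$. A linear head on random Fourier features (Rahimi and Recht, 2007) realises $\xi(r)=2^{-(1-r)/D_0}$. With full batches, $U(2D_0)-U(D_0)=\gamma/4$. So slightly more than four times the codebook's leakage buys twice its distortion, for every source.

**Architecture and subsampling.** For the uniform source the formula is explicit.

**Corollary 6.3 (Uniform source).** Let $P$ be uniform on the sphere. Suppose $d\to\infty$, $\gamma/d\to\alpha\in(0,\infty)$, $\zeta\to0$, and $U/\gamma\to u$ uniformly. If

$$\tfrac12(D-1-\ln D)+\alpha\,u(D)$$

has a unique minimiser on $(0,1]$, the optimal squared error converges to it.

| Release with leakage $\alpha d$ | Limiting squared error |
|---|---|
| Optimal codebook | $e^{-2\alpha}$ |
| Linear model, full batch | $1/(1+2\alpha)$ |
| ReLU network, full batch | $\sim\pi^2/(2\alpha^2)$ as $\alpha\to\infty$ |
| Linear model, fixed $q<1$ and $\sigma$ | $1-2\alpha K'(0)/K(1)+o(\alpha)$ as $\alpha\to0$ |
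| Linear model, fixed $q<1$ and $\sigma$ | $\sim K(1)/(2\alpha K'(1))$ as $\alpha\to\infty$ |

The linear model is therefore not the most exposed one, although its gradient is the record itself. The ReLU error falls quadratically in $\alpha$ because its kernel has infinite slope at $r=1$.

For $q<1$, strict convexity gives $K'(0)<K(1)<K'(1)$. At matched $\gamma$, subsampling thus raises the error when leakage per dimension is small. This is the direction that Bourne and Allison mostly observe. When leakage per dimension is large, subsampling lowers the error.

## 7 Conclusion

For models with a dot-product gradient kernel, one scalar minimisation gives both the information released by DP-SGD and the error of the best attack, for every source.

**Limitations.** Theorem 3.5 is asymptotic, and we give no practical value of $\gamma_0$. Assumption 3.2 requires gradients at the clipping norm and excludes substantial feature learning. The matching attack is a posterior mean and need not be efficient. Lower bounds on error require the true denoising curve. Distribution-free lower confidence bounds on information cannot exceed $O(\ln n)$ with $n$ samples (McAllester and Stratos, 2020), so at large leakage that curve must come from a model of the source.

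**Future work.** Convolutional kernels would require several overlap parameters. A formula for an adversary who sees only the final iterate remains open.

## Appendix A. Proof of the reconstruction formula

It suffices to prove that the claims eventually hold along every sequence of instances with $\gamma\to\infty$ and $\zeta\to0$. Asymptotic notation refers to such a sequence.

### A.1 Posterior dynamics

Let $\mathcal F_{t,\lambda}$ be generated by $\mathcal F_t$ and $(G_s)_{s\le\lambda}$. Define

$$L_t(x)=\prod_{s\le t}\Big(1-q_s+q_se^{(\langle g_s(x),Y_s\rangle-\|g_s(x)\|^2/2)/\sigma_s^2}\Big),\qquad F(t,\lambda)=\ln\int L_t(x)\,e^{\langle x,G_\lambda\rangle-\lambda/2}\,P(dx).$$

Normalising the integrand gives the posterior $\pi_{t,\lambda}$. Write $\bar x_{t,\lambda}$ for its mean, $\Sigma_{t,\lambda}$ for its covariance, and $r_{t,\lambda}=\|\bar x_{t,\lambda}\|^2$. Note that $\|\Sigma\|_F\le\operatorname{tr}\Sigma=1-r$.

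For fixed $t$, the innovation $\widetilde W_\lambda=G_\lambda-\int_0^\lambda\bar x_{t,s}\,ds$ is a Brownian motion in the filtration $\mathcal F_{t,\cdot}$ (Liptser and Shiryaev, 2001). Itô's formula gives

$$dF=\tfrac12r\,d\lambda+\langle\bar x,d\widetilde W\rangle,\qquad d\bar x=\Sigma\,d\widetilde W,\qquad \frac{d}{d\lambda}\mathbb Er=\mathbb E\|\Sigma\|_F^2. \tag{1}$$

In particular, $\int_0^\infty\mathbb E\|\Sigma_{t,\lambda}\|_F^2\,d\lambda\le1$.

Let $\psi_x(\lambda)=\mathbb E[F(0,\lambda)\mid X=x]$. Given $X=x$, the drift of $F$ is $\langle\bar x,x\rangle-r/2=(1-\|x-\bar x\|^2)/2$. Also, $F(0,\lambda)$ is a 1-Lipschitz function of $W_\lambda$. By the Gaussian Poincaré inequality,

$$\psi_x(\lambda)=\lambda/2-i_x(\lambda),\qquad \mathbb E\big(F(0,\lambda)-\psi_X(\lambda)\big)^2\le\lambda. \tag{2}$$

Some levels $\lambda$ below are random. They are always public and independent of the data and all noise. Call a level *generic* if it is $O(\gamma)$ and uniform on an interval of length proportional to $\gamma$. For generic $\lambda$, we have $\sup_t\mathbb E\|\Sigma_{t,\lambda}\|_F^2=O(1/\gamma)$. Hence, for every $\mathcal F_{t,\lambda}$-measurable $z$ in the unit ball,

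$$\mathbb E\langle X-\bar x_{t,\lambda},z\rangle^2\le\mathbb E\|\Sigma_{t,\lambda}\|_F=o(1). \tag{3}$$

Let $x,x'$ be independent draws from two posteriors. Then

$$\operatorname{Var}\langle x,x'\rangle=\operatorname{tr}(\Sigma\Sigma')+\bar x'^\top\Sigma\bar x'+\bar x^\top\Sigma'\bar x\le2(\|\Sigma\|_F+\|\Sigma'\|_F).$$

Suppose both posteriors are distributed as $\pi_{t-1,\lambda}$ with $\lambda$ generic, and share the view $\mathcal F_{t-1}$. Uniform continuity of $\xi$ then gives, uniformly in $t$,

$$\mathbb E\big|\langle g_t(x),g_t(x')\rangle-\xi(\langle\bar x,\bar x'\rangle)\big|\le\mathbb E\zeta_t+o(1). \tag{4}$$

Put $\Gamma_{t,t'}(r)=\sum_{t<s\le t'}K_s(\xi(r))$ and $\Gamma=\Gamma_{0,T}$. These functions are convex and nondecreasing on $[0,1]$, and $U(D)=\gamma-\Gamma(1-D)$.

**Lemma A.1 (Local rules).** Let $t\le t'$ and $\lambda\le\lambda'=O(\gamma)$.

- (a) $\mathbb E(r_{t,\lambda}-r_{t',\lambda'})_+\le2(\mathbb E\|\Sigma_{t,\lambda}\|_F^2)^{1/4}$.
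- (b) $F(t,\lambda')-F(t,\lambda)\le\frac12(\lambda'-\lambda)r_{t,\lambda'}+o_P(\gamma)$. If $\lambda$ is generic, the difference is also at least $\frac12(\lambda'-\lambda)r_{t,\lambda}-o_P(\gamma)$.
- (c) If $\lambda$ is generic, then $\Gamma_{t,t'}(r_{t,\lambda})-o_P(\gamma)\le F(t',\lambda)-F(t,\lambda)\le\Gamma_{t,t'}(r_{t',\lambda})+o_P(\gamma)$.

*Proof.* (a) Let $\bar x,\bar x'$ be the two posterior means. Then $\|\bar x'\|^2-\|\bar x\|^2\ge2\langle\bar x,\bar x'-\bar x\rangle$. This inner product is a conditional expectation of $\langle\bar x,X-\bar x\rangle$, so its second moment is at most $\mathbb E\|\Sigma_{t,\lambda}\|_F$.

(b) By (1), the difference equals $\frac12\int_\lambda^{\lambda'}r_{t,s}\,ds+O_P(\sqrt\gamma)$. Apply (a) under the integral. For the upper bound, Hölder's inequality gives $\int_\lambda^{\lambda'}(\mathbb E\|\Sigma_{t,s}\|_F^2)^{1/4}ds=O(\gamma^{3/4})$.

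(c) Condition on $\mathcal F_{s-1,\lambda}$ and apply Lemma 4.1 to $g=g_s(x)$ with $x\sim\pi_{s-1,\lambda}$. Then $Y_s$ has law $\nu$, and $F(s,\lambda)-F(s-1,\lambda)=\ln\ell(Y_s)$. By Lemma 4.1(b), the centred increments sum to $O_P(\sqrt\gamma)$.

By (4), both $\mathbb Ev$ and $\mathbb E\big|\|\bar g\|^2-\xi(r_{s-1,\lambda})\big|$ are at most $2\mathbb E\zeta_s+o(1)$. So the conditional mean of the increment differs from $K_s(\xi(r_{s-1,\lambda}))$ by at most $C\kappa_s(\mathbb E\zeta_s+o(1))^{1/4}$ in $L^1$. By Jensen's inequality these errors sum to $o(\gamma)$.

Finally, (a) places $r_{s-1,\lambda}$ between $r_{t,\lambda}$ and $r_{t',\lambda}$, up to an $L^1$ error that is uniformly $o(1)$. The functions $K_s\circ\xi/\kappa_s$ are nondecreasing and equicontinuous, which gives the claim. ∎

### A.2 Pathwise interpolation

Define

$$V_x(\mu)=\max_{r\in[0,1]}\big\{\mu r/2+\Gamma(r)-R_x(1-r)\big\},$$

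so that $V_x(0)=\gamma-\min J_x$.

**Proposition A.2.** For every sequence $\mu\in[0,\gamma]$, we have $F(T,\mu)=V_X(\mu)+o_P(\gamma)$.

Since the sequence is arbitrary, the same holds for an independent random $\mu$.

*Proof.* **Step 1: A finite grid.** Fix $\theta\in(0,1)$ and a perfect square $N$. Each $\kappa_t$ is bounded, so we can choose $0=t_0<\dots<t_N=T$ such that block $k$ has leakage $\gamma_k=\gamma/N+O(1)$. Put

$$h_k(r)=\Gamma_{t_{k-1},t_k}\big((1-\theta)r\big).$$

By convexity, $0\le h_k'\le\gamma_k/\theta$. Also $|h_k-\Gamma_{t_{k-1},t_k}|\le C\gamma_k\,\omega(\theta)$, where $\omega$ is the modulus of continuity of $\xi$.

Let $\tau=\gamma/N^2$, $n=\lceil3N/\theta\rceil$ and $j_{\max}=2N^2+Nn$. For $0\le j\le j_{\max}$, put $\lambda_j=(j+\vartheta)\tau$, with $\vartheta$ uniform on $[0,1]$. These levels are generic. Set

$$F_{k,j}=F(t_k,\lambda_j),\qquad \rho_{k,j}=\max_{k'\le k,\ j'\le j}r_{t_{k'},\lambda_{j'}} .$$

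The array $\rho$ is nondecreasing in both indices. The grid has fixed size, so Lemma A.1(a) gives $\rho_{k,j}=r_{t_k,\lambda_j}+o_P(1)$. Parts (b) and (c) therefore hold on all grid edges simultaneously, with $\rho$ in place of $r$. The rest of the argument is deterministic given these estimates.

**Step 2: Paths.** Given a starting index $j_N\le 2N^2$ and numbers $s_k\in[0,1]$, define

$$j_{k-1}=j_k+\lfloor2h_k'(s_k)/\tau\rfloor,\qquad k=N,\dots,1.$$

For large $\gamma$, each jump is at most $n$. Write $\rho_k=\rho_{k,j_k}$ and $\Delta_{k,j}=\rho_{k,j+n}-\rho_{k-1,j}\ge0$. Decompose

$$F_{k,j_k}-F_{k-1,j_{k-1}}=(F_{k,j_k}-F_{k-1,j_k})-(F_{k-1,j_{k-1}}-F_{k-1,j_k}).$$

Every value of $\rho$ appearing in the bounds for these two terms is within $\Delta_{k,j_k}$ of $\rho_k$. Hence

$$\Big|F_{k,j_k}-F_{k-1,j_{k-1}}-\big(h_k(\rho_k)-h_k'(s_k)\rho_k\big)\Big|\le\frac{2\gamma_k}{\theta}\Delta_{k,j_k}+\tau+C\gamma_k\,\omega(\theta)+o_P(\gamma). \tag{5}$$

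**Step 3: A path with small error.** We use two rules: either $s_k=r$ for one value $r$, or $s_k=\rho_{k,j_k}$. Under each rule the jump is nondecreasing in $j_k$. Paths with different starting indices therefore never meet. Telescoping in each index gives

$$\sum_{k=1}^N\ \sum_{j=0}^{j_{\max}-n}\Delta_{k,j}\le Nn+j_{\max}+1\le CN^2/\theta .$$

Consider the $N^{3/2}$ consecutive starting indices beginning at $\lfloor\mu/\tau\rfloor$. One of their paths has $\sum_k\Delta_{k,j_k}\le C\sqrt N/\theta$. Its starting level is within $2\gamma/\sqrt N$ of $\mu$, so (1) controls the cost of moving the start to $\mu$.

Let $\lambda=\lambda_{j_0}$ be the final level of this path. Summing (5) and using (2) gives

$$F(T,\mu)=\psi_X(\lambda)+\sum_k\big(h_k(\rho_k)-h_k'(s_k)\rho_k\big)+\mathcal E,\qquad\lambda=\mu+2\sum_kh_k'(s_k)+\mathcal E. \tag{6}$$

Here each $\mathcal E$ is at most $C\gamma\big(\theta^{-2}N^{-1/2}+\omega(\theta)\big)+o_P(\gamma)$ in absolute value.

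**Step 4: Lower bound.** Use the first rule, with $r$ attaining $V_X(\mu)$. Convexity gives $h_k(\rho_k)-h_k'(r)\rho_k\ge h_k(r)-h_k'(r)r$. The definition of $R_X$ gives $\psi_X(\lambda)\ge\lambda r/2-R_X(1-r)$. Substituting both into (6) yields $F(T,\mu)\ge V_X(\mu)+\mathcal E$.

**Step 5: Upper bound.** Use the second rule. For every $r$, convexity gives $h_k(\rho_k)-h_k'(\rho_k)\rho_k\le h_k(r)-h_k'(\rho_k)r$. So (6) yields

$$F(T,\mu)\le\psi_X(\lambda)-\lambda r/2+\mu r/2+\Gamma(r)+\mathcal E .$$

Choose $r=1-\hat e_X(\lambda)$. Then

$$\psi_X(\lambda)-\lambda r/2=-R_X(1-r)+\hat\imath_X(\lambda)-i_X(\lambda).$$

Since $\lambda\le C\gamma/\theta$, the last difference is $o_P(\gamma)$ by Lemma 5.1(c). Thus $F(T,\mu)\le V_X(\mu)+\mathcal E$.

Finally let $\gamma\to\infty$, then $N\to\infty$, then $\theta\to0$. ∎

### A.3 Proof of Theorem 3.5

**Part 1.** We have $I(X;\mathcal F_T)=\mathbb E\ln L_T(X)-\mathbb EF(T,0)$. The first term is $\sum_t\mathbb EK_t(\|g_t(X)\|^2)=\gamma-O(\zeta\gamma)$.

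The increments of $F(\cdot,0)$ have conditional means in $[0,\kappa_t]$ and variances at most $C\kappa_t$. So $F(T,0)/\gamma$ is bounded in $L^2$. Also $-R_X(1)\le V_X(0)\le\gamma$, and $\mathbb ER_X(1)\le1$. Proposition A.2 at $\mu=0$ therefore holds in $L^1$, which proves the claim.

**Part 2.** Let $\mu$ be uniform on $[\beta\gamma/4,\beta\gamma/2]$, and let $r^\circ$ attain $V_X(2\mu)$. Then $r^\circ$ is within $\mu$ of optimal for $V_X(0)$, so $1-r^\circ\ge D^-_\beta(X)$. Lemma A.1(b) and Proposition A.2 give

$$r_{T,\mu}\le\frac2\mu\big(V_X(2\mu)-V_X(\mu)\big)+o_P(1)\le r^\circ+o_P(1).$$

Condition on the attack's randomness. Projecting $\hat x$ onto the unit ball only reduces its error, so assume it lies there. By (3),

$$\|X-\hat x\|^2=1-r_{T,\mu}+\|\bar x_{T,\mu}-\hat x\|^2-2\langle X-\bar x_{T,\mu},\hat x\rangle\ge D_\beta^-(X)-o_P(1).$$

**Part 3.** We must remove the Gaussian side observation. Fix $\chi\in(0,1/2)$ and let $\mu$ be uniform on $[\chi\gamma/2,\chi\gamma]$. Write $\bar g_{t,\lambda}=\mathbb E[g_t(X)\mid\mathcal F_{t-1,\lambda}]$. Given $\mu$, the chain rule and data processing give

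$$\sum_tI(G_\mu;Y_t\mid\mathcal F_{t-1})\le I(G_\mu;X)\le\mu/2 .$$

Given $\mathcal F_{t-1}$, the vector $Y_t$ is subgaussian with variance proxy $1+\sigma_t^2$. By the Donsker–Varadhan inequality, any law whose mean differs from its mean by $z$ has divergence at least $\|z\|^2/(2+2\sigma_t^2)$ from it. Revealing $G_\mu$ shifts the mean by $q_t(\bar g_{t,\mu}-\bar g_{t,0})$. With Lemma 4.1(a), this gives

$$\sum_t\kappa_t\,\mathbb E\|\bar g_{t,\mu}-\bar g_{t,0}\|^2\le C\chi\gamma. \tag{7}$$

Draw two copies of $G_\mu$, independent given $\mathcal F_{t-1}$ and $\mu$. Let $\bar x,\bar x'$ and $\bar g,\bar g'$ be the resulting posterior means. By (4), up to an $L^1$ error of $4\mathbb E\zeta_t+o(1)$, the quantity $\|\bar g-\bar g'\|^2$ equals

$$\xi(\|\bar x\|^2)+\xi(\|\bar x'\|^2)-2\xi(\langle\bar x,\bar x'\rangle)=\sum_ka_k\|\bar x^{\otimes k}-\bar x'^{\otimes k}\|^2\ge a_1\|\bar x-\bar x'\|^2 .$$

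Taking expectations and halving,

$$a_1\,\mathbb E\|\bar x_{t-1,\mu}-\bar x_{t-1,0}\|^2\le\mathbb E\|\bar g_{t,\mu}-\bar g_{t,0}\|^2+2\mathbb E\zeta_t+o(1).$$

Average this with weights $\kappa_t$ over a final stretch of steps whose leakage lies in $[\beta\gamma/2,\beta\gamma]$. By (7), there is a deterministic time $t^*$ with $\sum_{t>t^*}\kappa_t\le\beta\gamma$ and

$$\mathbb E\|\bar x_{t^*,\mu}-\bar x_{t^*,0}\|^2\le C\chi/\beta+o(1). \tag{8}$$

Apply Proposition A.2 to the run stopped at $t^*$. Let $V^*$ be its value function, and let $r^*$ attain $V_X^*(0)$. Since $0\le\Gamma-\Gamma_{0,t^*}\le\beta\gamma$, we have $1-r^*\le D^+_\beta(X)$. Lemma A.1(b) gives

$$r_{t^*,\mu}\ge\frac2\mu\big(V^*_X(\mu)-V^*_X(0)\big)-o_P(1)\ge r^*-o_P(1).$$

By (3), $\|X-\bar x_{t^*,\mu}\|^2=1-r_{t^*,\mu}+o_P(1)\le D_\beta^+(X)+o_P(1)$.

The attack outputs $\bar x_{t^*,0}$. Its squared error exceeds that of $\bar x_{t^*,\mu}$ by at most $4\|\bar x_{t^*,\mu}-\bar x_{t^*,0}\|$. Choose $\chi$ small in terms of $\beta$, and apply Markov's inequality to (8). ∎

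## Appendix B. Proofs for the accountant

### B.1 Proof of Lemma 4.1

(a) We have $K(a)=qa/(2\sigma^2)-I(B;\sqrt aB+\sigma Z)$. The I-MMSE identity states that the derivative of the information in the signal-to-noise ratio is half the minimum mean squared error (Guo et al., 2005). Hence

$$K'(a)=\frac1{2\sigma^2}\,\mathbb E\big[\mathbb E[B\mid\sqrt aB+\sigma Z]^2\big].$$

This is nondecreasing, strictly so for $0<q<1$, and at least $q^2/(2\sigma^2)$. Bounding the KL divergence by the $\chi^2$ divergence gives $K(a)\le q^2(e^{a/\sigma^2}-1)$. So both $\kappa$ and $K'(1)$ are at most $K(2)\le Cq^2/\sigma^2$.

(b) Take norms in $L^2(\nu_0)$. The likelihood ratios of Gaussians with means $z$ and $z'$ have inner product $e^{\langle z,z'\rangle/\sigma^2}$. Therefore

$$\|\ell-1\|^2=q^2\big(\mathbb Ee^{\langle g,g'\rangle/\sigma^2}-1\big)\le C\kappa .$$

Now use $y\ln^2y\le(y-1)^2$.

(c) Let $\bar\ell$ be the density of $B\bar g+\sigma Z$, and put $a=\|\bar g\|^2$. The function $\ln\bar\ell$ is convex. Jensen's inequality in $g$ gives $D_{\rm KL}(\nu\|\nu_0)\ge\mathbb E_\nu\ln\bar\ell\ge K(a)$.

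For the upper bound, note that $\mathbb Ee^{\langle g,\bar g\rangle/\sigma^2}\ge e^{a/\sigma^2}$ and $\mathbb E\langle g,g'\rangle=a$. Taylor's theorem then gives

$$\|\ell-\bar\ell\|^2\le q^2\big(\mathbb Ee^{\langle g,g'\rangle/\sigma^2}-e^{a/\sigma^2}\big)\le C\kappa v .$$

Let $\varphi(y)=y\ln y-y+1$. For all $y,z\ge0$,

$$|\varphi(y)-\varphi(z)|\le6\big(|y-z|^{1/2}|z-1|^{3/2}+(y-z)^2\big).$$

To check this, distinguish three cases.

- If $z\ge1/2$, the left side is at most $|y-z||\ln z|+(y-z)^2/z$, and $|\ln z|\le2|z-1|$.
- If $z<1/2$ and $y\le1$, it is at most $2|y-z|^{1/2}$, because $|\varphi'(s)|\le s^{-1/2}$ on $(0,1]$.
- If $z<1/2$ and $y>1$, both values of $\varphi$ lie in $[0,4(y-z)^2]$.

Put $y=\ell$ and $z=\bar\ell$, and integrate against $\nu_0$. Hölder's inequality bounds the result by $6\big(\|\ell-\bar\ell\|^{1/2}\|\bar\ell-1\|^{3/2}+\|\ell-\bar\ell\|^2\big)\le C\kappa v^{1/4}$. ∎

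### B.2 Proof of Proposition 4.2

Let $\Lambda_t=\sum_{s>t}\lambda_s$ and $I_t=I(X;\mathcal F_{t,\Lambda_t})$. Then $I_0=\mathbb Ei_X(\lambda)$ and $I_T=I(X;\mathcal F_T)$.

Condition on $\mathcal F_{t-1,\Lambda_t}$ and write $r=r_{t-1,\Lambda_t}$. Convexity of $\xi$ gives $\|\bar g\|^2\ge\xi(r)-\zeta_t$. By Lemma 4.1, revealing $Y_t$ adds information at most

$$K_t(1)-\mathbb EK_t(\|\bar g\|^2)\le\mathbb Eu_t(1-r)+C\kappa_t\mathbb E\zeta_t .$$

By (1), the expected posterior variance decreases at rate at most one. Running $G$ for a further time $\lambda_t$ therefore adds information at least $\frac12\lambda_t\mathbb E(1-r)-\frac14\lambda_t^2$. Subtracting, and using concavity of $u_t$,

$$I_t-I_{t-1}\le u_t(D)-\tfrac12\lambda_tD+\tfrac14\lambda_t^2+C\kappa_t\mathbb E\zeta_t .$$

Sum over $t$. ∎

## Appendix C. Proof of Lemma 5.1

Up to time $\lambda$, the path $G$ has density $e^{F(0,\lambda)}$ with respect to Wiener measure. Let $Q_\lambda$ be the density process of another path law. Then $Q_\lambda e^{-F(0,\lambda)}$ is a nonnegative martingale starting at one under the true law. By Ville's inequality, its logarithm ever exceeds $y$ with probability at most $e^{-y}$.

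Let $w(x)$ be the conditional expectation, given $X=x$, of the supremum of this logarithm. Then $w\ge0$, $\mathbb Ew(X)\le1$, and

$$\psi_x(\lambda)\ge\mathbb E[\ln Q_\lambda\mid X=x]-w(x)\qquad\text{for all }\lambda .$$

(a) Let the alternative agree with the true law until time $s$, and then have constant drift $\bar x_{0,s}$. For $\lambda\ge s$, the conditional expectation equals $\psi_x(s)+\frac12(\lambda-s)(1-e_x(s))$. Apply (2).

(b) Let the alternative have a constant drift chosen uniformly from the $z_j$. For every $j$, the conditional expectation is at least $\frac\lambda2(1-\|x-z_j\|^2)-\ln M$. Apply (2).

(c) Let $\tau=\sqrt\Lambda$, $n=\lceil\sqrt\Lambda\rceil$ and $s_j=j\tau$ for $0\le j\le n$. Take $w_j$ from (a) at $s_j$, and $w_*$ from (b) with the single point $0$. The quantities

$$b_j=\tfrac12\tau e_x(s_j)+w_j-\big(i_x(s_{j+1})-i_x(s_j)\big),\qquad j<n,$$

are nonnegative. The function $\mathbb Ee_X$ is nonincreasing with values in $[0,1]$, so $\sum_j\mathbb Eb_j\le\tau/2+n$. Hence $H=\sum_jb_j+\sum_jw_j+w_*$ has mean at most $C\sqrt\Lambda$.

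Put $D_j=\min\{1,e_x(s_0),\dots,e_x(s_j)\}$. For $l\le j$, summing increments gives

$$i_x(s_l)\le i_x(s_j)+\tfrac12(s_l-s_j)D_j+H. \tag{9}$$

For $\lambda\le s_j$, apply (9) at the next grid point above $\lambda$ and use monotonicity of $i_x$. For $\lambda\ge s_j$, apply (a) at an index $l$ attaining $D_j$, or (b) with $l=0$ if $D_j=1$, and then apply (9). In both cases,

$$i_x(\lambda)\le i_x(s_j)+\tfrac12(\lambda-s_j)D_j+2H+\tau/2 .$$

This bounds $R_x(D_j)$ and gives $\hat\imath_x(s_j)\le i_x(s_j)+2H+\tau/2$. Between grid points, $\hat\imath_x$ grows by at most $\tau/2$ and $i_x$ does not decrease. So the supremum in (c) is at most $2H+\tau$. ∎

## Appendix D. Proofs for the models and applications

### D.1 Proof of Proposition 3.3

At any step, write $w_j=z_j+\delta_j$, where $z_j$ collects the initialisation and the injected noise. The $z_j$ are i.i.d. centred isotropic Gaussians with coordinate variance at least one. Each gradient sum is divided by the expected batch size, so $\sum_j\|\delta_j\|^2\le b^2$.

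For any $s>0$, at most $b^2/s^2$ units have $\|\delta_j\|>s$. Every other unit has the same activation at $x$ as $z_j$, unless $|\langle z_j,x\rangle|\le s$. That event has probability at most $s$.

Let $A(x,x')$ be the fraction of units active at both points. Slabs and intersections of two half-spaces have VC dimension $O(d)$, so

$$\mathbb E\sup_{x,x'}\Big|A(x,x')-\frac{\pi-\arccos\langle x,x'\rangle}{2\pi}\Big|\le C\Big(s+\frac{b^2}{s^2m}+\sqrt{\frac dm}\Big).$$

The squared gradient norm is $A(x,x)$. When the supremum is at most $1/8$, every gradient is clipped, and

$$\langle g(x),g(x')\rangle=\frac{\langle x,x'\rangle\,A(x,x')}{\sqrt{A(x,x)A(x',x')}} .$$

Otherwise we use $\zeta_t\le2$. In both cases $\zeta_t$ is at most a constant times the supremum. Take $s=(b^2/m)^{1/3}$. Finally, $\xi(r)=r/2+r\arcsin(r)/\pi$ has nonnegative coefficients, with $a_1=1/2$. ∎

### D.2 Proof of Corollary 6.1

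Apply Theorem 3.5 with tolerance $\beta'=\beta^2/8$. Write $D=D^-_{\beta'}(X)$ and $E=\hat e_X(\lambda)$, and suppose $D<E-\beta/2$.

We have $R_X(D)\ge\hat\imath_X(\lambda)-\lambda D/2$, with equality when $D$ is replaced by $E$. Since $J_X(D)\le J_X(E)+\beta'\gamma$, it follows that

$$U(E)-U(D)\ge\tfrac12\lambda(E-D)-\beta'\gamma .$$

The function $U$ is concave and $U(0)=0$, so $U(D)\ge\lambda D/2-2\beta'\gamma/\beta$. Therefore

$$i_X(\lambda)-\beta\gamma/4\le J_X(D)\le J_X(1)+\beta'\gamma\le R_X(1)+\gamma+\beta'\gamma .$$

With probability at least $1-2/(\beta\gamma)$, we have $R_X(1)\le\beta\gamma/2$. On that event the display contradicts $i_X(\lambda)\ge(1+\beta)\gamma$. Hence $D\ge E-\beta/2$, and part 2 of the theorem finishes the proof. ∎

### D.3 Proof of Corollary 6.2

For a record within squared distance $D_0$ of the codebook, Lemma 5.1(b) gives $R_x(D_0)\le\ln M+w(x)$. Since $R_x\ge0$,

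$$U(D_\beta^+(x))\le J_x(D_0)+\beta\gamma\le U(D_0)+\ln M+w(x)+\beta\gamma .$$

If $w(x)<\beta\gamma$, the right side is below $U(D_1)$, so $D^+_\beta(x)<D_1$. The condition on $w$ fails with probability at most $1/(\beta\gamma)$. Apply part 3 of the theorem. ∎

### D.4 Proof of Corollary 6.3 and the examples

By symmetry, $i_x$ does not depend on $x$ and is therefore concave. The posterior mean is parallel to $G_\lambda$. For $\lambda=sd$, the law of large numbers gives $\langle X,G_\lambda\rangle/\|G_\lambda\|\to\sqrt{s/(1+s)}$. Hence

$$e_x(sd)\to\frac1{1+s},\qquad \frac{i_x(sd)}d\to\frac12\ln(1+s).$$

By concavity, $R_x(D)/d\to\frac12(D-1-\ln D)$ uniformly on compact subsets of $(0,1]$. The function $R_x$ is nonincreasing, and its limit diverges at zero. Near-minimisers of $J_x$ therefore approach the minimisers of the limiting objective as the tolerance tends to zero. Theorem 3.5 gives the corollary. Without uniqueness, it places the error between the extreme minimisers.

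For the DP-SGD rows of the table, every minimiser is interior and satisfies $(1-D)/D=2\alpha u'(D)$. Minimisers tend to one as $\alpha\to0$ and to zero as $\alpha\to\infty$. The entries follow from these derivatives:

- Linear model, full batch: $u'(D)=1$.
- ReLU network, full batch: $u'(D)\sim1/(\pi\sqrt{2D})$ as $D\to0$.
- Linear model, subsampled: $u'(D)=K'(1-D)/K(1)$.

The codebook row is the classical covering exponent of the sphere.

In the two-component example, $G_\lambda$ splits into two independent channels, each at level $\lambda/2$. With $s=\lambda/(2d)$,

$$\frac{i_x(\lambda)}d\to\frac12\big(s+\ln(1+s)\big),\qquad e_x(\lambda)\to\frac12+\frac1{2(1+s)} .$$

Again $i_x$ is concave by symmetry, so $\hat e_x=e_x$ at positive levels. Corollary 6.1 at $s=2\alpha$ gives the stated bound. ∎
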